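\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}^{\beta}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\Rm}{\widetilde{R}_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Contraction of Recurrent Value Functions from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Value Functions (RVFs) reduce the effect of noise in Reinforcement Learning by smoothing value estimates along a trajectory. Their analysis rests on a theorem of Thodoroff, Anand, Caccia, Precup and Pineau: the RVF operator is a contraction of a certain cube of value functions. The original argument has one estimate for the invariance of the cube and another for contraction. We show that the first is enough. It places the image of the cube inside a cube smaller by a factor $D$, the constant in the theorem's hypotheses, and an affine map with this property contracts by the factor $D$. A three-state chain shows that this factor is optimal. It also shows that the second estimate of the original argument is false in general.
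\end{abstract}

\section{Introduction}
Value estimates in model-free Reinforcement Learning are often noisy, especially when the state is observed imperfectly. Thodoroff et al.\ \cite{rvf} address this with Recurrent Value Functions, which blend the value of the current state with the values of earlier states. Their main result, Theorem 1 of \cite{rvf}, says that the resulting tabular operator is a contraction when updates of low eligibility are skipped.

The difficulty is that smoothing adds a signed term $\Delta$ to the Bellman target, so the usual argument with stochastic matrices does not apply. The proof in \cite{rvf} first bounds $\Delta$ to show that a cube of value functions is mapped into itself. It then compares the terms $\Delta$ of two value functions, through an inequality that is not derived there and that can fail.

We propose to omit the comparison. The original invariance calculation has slack at the top of the cube. When this slack is kept, the calculation shows that \emph{the cube is mapped into a smaller cube}. For an affine map, this already implies contraction.

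Our main contribution is this proof, which uses no extra hypothesis and no outside result. We also show that the contraction factor it gives is the best possible, correcting the factor stated in the original proof. As a supplement, we deduce convergence along a single trajectory for linearly decaying learning rates.

\section{Technical Background}
Fix a policy $\pi$ in a Markov Decision Process with discrete state set $\s$ and discount factor $\gamma\in[0,1)$. The policy generates a Markov chain $s_0,s_1,\dots$ with rewards $r_t=r(s_t)$. A value function is a bounded map $V:\s\to\mathbb{R}$, with norm $\norm{V}=\sup_s|V(s)|$. Tabular TD(0) \cite{sutton} moves $V(s_t)$ toward the target $r_t+\gamma V(s_{t+1})$.

An operator $\mathcal{T}$ is a \emph{contraction} with factor $\kappa<1$ if $\norm{\mathcal{T}V-\mathcal{T}U}\le\kappa\norm{V-U}$ throughout its domain. It is \emph{affine} if it is a linear map plus a constant. In that case $\mathcal{T}V-\mathcal{T}U$ is a linear function of $V-U$.

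\section{Recurrent Value Functions (RVFs)}
We recall the construction of \cite{rvf}. Fix an emphasis function $\beta:\s\to[0,1]$ and write $\beta_t=\beta(s_t)$. The recurrent estimate and its eligibility trace are
\begin{equation}
\begin{aligned}
V^\beta(s_t)&=\beta_tV(s_t)+(1-\beta_t)V^\beta(s_{t-1}), & V^\beta(s_0)&=V(s_0),\\
e_t&=\beta_t\one_{s_t}+(1-\beta_t)e_{t-1}, & e_0&=\one_{s_0},
\end{aligned}
\end{equation}
where $\one_s$ is the indicator of state $s$. By induction, $e_t$ is a probability vector and $V^\beta(s_t)=\sum_x e_t(x)V(x)$.

At time $t$, recurrent TD(0) adds $\alpha e_t(s)\big(r_t+\gamma V(s_{t+1})-V^\beta(s_t)\big)$ to $V(s)$, where $\alpha$ is a learning rate. It therefore moves $V(s)$ toward the target
\begin{equation}\label{target}
Y_tV(s)=r_t+\gamma V(s_{t+1})+\Delta_t(s),
\end{equation}
where
\begin{equation}\label{delta}
\Delta_t(s)=V(s)-V^\beta(s_t)=\sum_{x\ne s}e_t(x)\big(V(s)-V(x)\big).
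\end{equation}

\subsection*{Asymptotic convergence}
As in \cite{rvf}, an update is made only if its eligibility reaches a threshold $C\in[0,1]$, that is, $e_t(s)\ge C$. The RVF operator is the mean target over these updates:
\begin{equation}
\T V(s)=\mathbb{E}_\pi\big[Y_tV(s)\big].
\end{equation}
The averaging distribution is left implicit in \cite{rvf}. We allow, for each $s$, \emph{any} distribution over trajectories and times with $e_t(s)\ge C$ that does not depend on $V$.\footnote{This includes thresholding the weight $C_t(s_i)=\beta_i\prod_{p=i+1}^t(1-\beta_p)$ of a single visit, because $C_t(s_i)\le e_t(s_i)$. If some states are never updated, their values stay at their initial constants, and the proof applies unchanged to the remaining coordinates.} Each target is affine in $V$, and hence so is $\T$.

We keep the two assumptions of \cite{rvf}. The first ensures that all states keep being visited. It is needed only for the convergence of the learning rule.

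\begin{assumption}\label{erg}
Under $\pi$, the states form an ergodic chain.
\end{assumption}

The second limits the spread of the rewards.

\begin{assumption}\label{rew}
Rewards lie in $[R_{\min},\Rm]$ with $R_{\min}>0$. A constant $D\in(0.5,1]$ satisfies $D>\gamma$ and $D\Rm\le R_{\min}$.
\end{assumption}

The following is Theorem 1 of \cite{rvf}, with an explicit factor added.

\begin{theorem}\label{main}
Under Assumption \ref{rew}, put
\[
V_{\max}=\frac{\Rm}{1-(\gamma+(1-D))},\qquad V_{\min}=\frac{R_{\min}}{1-(\gamma-(1-D))},
\]
and suppose that:
\begin{itemize}
\item $X$ is the cube $[V_{\min},V_{\max}]^{\s}$;
\item the threshold satisfies $(1-C)(V_{\max}-V_{\min})\le(1-D)V_{\min}$.
\end{itemize}
Then $\T$ maps $X$ into $X$ and is a contraction there. If $D=1$, then $X$ is a single point. If $D<1$, then $\norm{\T V-\T U}\le D\norm{V-U}$ for all value functions $U,V$, in $X$ or not.
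\end{theorem}

In outline, for $V\in X$ the threshold gives $|\Delta_t(s)|\le(1-D)V_{\min}$, and substitution in Eq.~\ref{target} gives
\begin{equation}
V_{\min}\le\T V(s)\le V_{\min}+D\,(V_{\max}-V_{\min}).
\end{equation}
Thus $\T$ shrinks the cube by the factor $D$. Being affine, it shrinks every difference by that factor. The full proof is in Appendix \ref{proof}.

Theorem \ref{main} is used in \cite{rvf} to supply the contraction hypothesis of Tsitsiklis's convergence theorem \cite[Theorem 3]{tsitsiklis}. That theorem also asks for noise with zero mean given the past. This is not automatic along one trajectory, since $e_t$ is itself determined by the past. Appendix \ref{conv} therefore derives convergence directly, for the visit-count learning rates suggested in \cite{rvf}.

\section{Related work}
The closest work is the original argument in the appendix of \cite{rvf}, and we know of no other argument for Theorem \ref{main}. Our estimate is their invariance calculation with one change: they weaken $(1-D)V_{\min}$ to $(1-D)V_{\max}$ in the upper bound, and we do not. This makes their contraction step unnecessary. One could instead repair that step by bounding the Lipschitz constant by $\gamma+2(1-C)$ and then solving the threshold condition for $C$. That route needs two estimates in addition to invariance.

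The rescaling that ends our proof is the textbook fact that the norm of a linear map can be read from the image of a ball. A nonlinear relative is the Earle--Hamilton theorem on holomorphic maps that send a bounded domain strictly inside itself (see \cite{harris}). Our observation is only that the constants chosen in \cite{rvf} already produce such an inclusion.

Neighbouring algorithms are analysed differently. Temporal Regularization \cite{tempreg} also mixes past values into the target, but its linear part is $\gamma$ times a stochastic matrix, whereas that of $\T$ can have negative entries. Preferential TD \cite{ptd} also uses a state-dependent $\beta$, and its analysis proceeds through positive definiteness of the mean update matrix.

\section{Example: a three-state chain}\label{example}
We now show that the factor $D$ cannot be lowered for any admissible $\gamma<D<1$. The agent starts at $S_1$ and moves deterministically to $S_2$ and then to $S_3$. From $S_3$ it stays put or returns to $S_1$, each with probability $1/2$. This chain is ergodic. All rewards equal $R_{\min}=\Rm=1$, and we set
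\[
\beta(S_1)=\beta(S_3)=1,\qquad \beta(S_2)=C=1-\tfrac12(D-\gamma).
\]
Here $V_{\max}-V_{\min}=2(1-D)V_{\min}/(D-\gamma)$, so the threshold condition holds with equality.

The trace is reset at $S_1$ and $S_3$. Hence $S_2$ is updated only while it is the current state, and always with the same target:
\[
\T V(S_2)=1+\gamma V(S_3)+\tfrac12(D-\gamma)\big(V(S_2)-V(S_1)\big).
\]
Choose $U,V\in X$ with $V-U=\varepsilon(-1,1,1)$ for a small $\varepsilon>0$. Then
\[
\T V(S_2)-\T U(S_2)=\gamma\varepsilon+(D-\gamma)\varepsilon=D\norm{V-U}.
\]

\section{Discussions and Future Work}
\paragraph{The contraction factor:} The theorem in \cite{rvf} names no factor, but its proof asserts $\gamma+(1-D)$. If $D\le(1+\gamma)/2$, then $D\le\gamma+(1-D)$, so Theorem \ref{main} implies this assertion. If $(1+\gamma)/2<D<1$, Section \ref{example} refutes it. The step that fails bounds the change in $\Delta$ by $(1-D)\varepsilon$, whereas in the example the change is $(D-\gamma)\varepsilon$. For the values $\gamma=0.5$ and $D=0.8$ used in \cite{rvf}, the optimal factor is $0.8$ rather than $0.7$.

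\paragraph{Selecting $C$:} Let $D<1$. Since $\Rm\ge R_{\min}$, we have $V_{\max}-V_{\min}\ge2(1-D)V_{\min}/(D-\gamma)$. The threshold condition thus forces $C\ge1-(D-\gamma)/2$. For $\gamma=0.5$ and $D=0.8$ this is $C\ge0.85$, so the value $0.33$ offered in \cite{rvf} does not meet it. Convergence with small thresholds, or with a learned $\beta$, lies outside the theorem and remains to be studied.

\paragraph{Conclusion:} One estimate on the range of the RVF operator proves both invariance and contraction under the original hypotheses, and it gives the optimal factor.

\begin{thebibliography}{9}
\bibitem{ptd} N.~Anand and D.~Precup. Preferential temporal difference learning. In \emph{International Conference on Machine Learning}, 2021. arXiv:2106.06508.
\bibitem{harris} L.~A. Harris. Fixed points of holomorphic mappings for domains in Banach spaces. \emph{Abstract and Applied Analysis}, 2003(5):261--274, 2003.
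\bibitem{kushner} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.
\bibitem{sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3(1):9--44, 1988.
\bibitem{rvf} P.~Thodoroff, N.~Anand, L.~Caccia, D.~Precup, and J.~Pineau. Recurrent value functions. arXiv:1905.09562, 2019.
\bibitem{tempreg} P.~Thodoroff, A.~Durand, J.~Pineau, and D.~Precup. Temporal regularization for Markov decision process. In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1811.00429.
\bibitem{tsitsiklis} J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16(3):185--202, 1994.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{main}}\label{proof}
\begin{proof}
Write $m=V_{\min}$, $M=V_{\max}$ and $L=M-m\ge0$. By definition, $R_{\min}=(2-D-\gamma)m$ and $\Rm=(D-\gamma)M$.

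Let $V\in X$ and $e_t(s)\ge C$. The weights in Eq.~\ref{delta} sum to at most $1-C$, so $|\Delta_t(s)|\le(1-C)L\le(1-D)m$. Therefore
\begin{equation}\label{range}
m=R_{\min}+\gamma m-(1-D)m\;\le\;Y_tV(s)\;\le\;\Rm+\gamma M+(1-D)m=m+DL.
\end{equation}
Averaging gives $\T X\subseteq[m,m+DL]^{\s}\subseteq X$.

If $D=1$, Assumption \ref{rew} gives $\Rm=R_{\min}$, so $X$ is a point and we are done. Otherwise $L>0$. Given $U\ne V$, the two functions
\[
W_\pm=\frac{m+M}{2}\pm\frac L2\,\frac{V-U}{\norm{V-U}}
\]
lie in $X$, so their images lie in a cube of side $DL$. Since $\T$ is affine,
\[
L\,\frac{\norm{\T V-\T U}}{\norm{V-U}}=\norm{\T W_+-\T W_-}\le DL.\qedhere
\]
\end{proof}

\subsection{Supplement: convergence along one trajectory}\label{conv}
This subsection is an application of Theorem \ref{main} and plays no part in its proof. Put $g_t(s)=e_t(s)\one\{e_t(s)\ge C\}$. The thresholded learning rule is
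\begin{equation}\label{rule}
V_{t+1}(s)=V_t(s)+\alpha_t(s)g_t(s)\big(Y_tV_t(s)-V_t(s)\big),\qquad V_0\in X.
\end{equation}
We take $\alpha_t(s)\in[0,1]$ with $t\alpha_t(s)\to a(s)\in(0,\infty)$ almost surely. One such choice is $1/(1+\text{number of visits to }s)$. By Eq.~\ref{range}, the iterates stay in $X$, so only the case $D<1$ needs an argument.

\begin{proposition}
Assume the hypotheses of Theorem \ref{main} and Assumption \ref{erg}, with $\s$ finite, $D<1$ and $\beta\not\equiv0$. With probability one, the limits
\[
p(s)=\lim_n\frac1n\sum_{t<n}g_t(s),\qquad FV(s)=\lim_n\frac1n\sum_{t<n}g_t(s)Y_tV(s)
\]
exist for all $s$ and $V$. If every $p(s)$ is positive, then $V_t$ converges to the unique fixed point of the long-run mean target $\T V(s)=FV(s)/p(s)$.
\end{proposition}

We use Birkhoff's theorem: time averages of a bounded measurable function of a stationary ergodic process converge almost surely to its mean. The second step is the standard perturbed-iterate device of stochastic approximation \cite{kushner}.

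\begin{proof}
\emph{The limits exist.} Each state has positive stationary probability, so it suffices to treat the stationary chain, extended to $t\in\mathbb{Z}$. Its stationary trace $e_t^*=\sum_{i\le t}\beta_i\prod_{j=i+1}^t(1-\beta_j)\one_{s_i}$ satisfies
\[
e_t-e_t^*=(e_0-e_0^*)\prod_{j=1}^t(1-\beta_j)\longrightarrow0.
\]
For fixed $s$, this difference is either eventually nonnegative or always negative. Replace $e_t$ by $e_t^*$ in the averages, using the test $e_t^*(s)\ge C$ in the first case and $e_t^*(s)>C$ in the second. For any $\varepsilon>0$ and large $t$, the new test can disagree with $e_t(s)\ge C$ only if $0<|e_t^*(s)-C|<\varepsilon$. Such times have frequency $\Pr(0<|e_0^*(s)-C|<\varepsilon)$, which tends to $0$ with $\varepsilon$. The replacement thus changes the averages by $o(1)$. For either test, the new averages converge by Birkhoff's theorem, applied to the finitely many coefficients of the affine maps involved.

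\emph{The iterates converge.} Fix a trajectory on which the limits exist and all $p(s)>0$. The operator $\T$ is a limit of finite weighted averages of targets, each covered by Theorem \ref{main}. It therefore contracts $\mathbb{R}^{\s}$ by the factor $D$ and has a unique fixed point $V^*$.

Write Eq.~\ref{rule} as $V_{t+1}=V_t+G_t(V_t)/(t+1)$. The affine maps $G_t$ have bounded coefficients, and their time averages tend to
\[
G(V)(s)=q(s)\big(\T V(s)-V(s)\big),\qquad q(s)=a(s)p(s)>0.
\]
Hence $H_t=\sum_{k<t}(G_k-G)$ has coefficients $o(t)$. Since $V_{t+1}-V_t=O(1/t)$,
\[
H_{t+1}(V_{t+1})=H_t(V_t)+G_t(V_t)-G(V_t)+o(1).
\]
It follows that $Z_t=V_t-H_t(V_t)/t$ satisfies
\[
Z_t-V_t\to0,\qquad Z_{t+1}=Z_t+\frac{G(Z_t)+o(1)}{t+1}.
\]
Put $u_t=\norm{Z_t-V^*}$ and $\eta=(1-D)\min_sq(s)$. Once $t+1\ge\max_sq(s)$, contraction gives
\[
u_{t+1}\le\Big(1-\frac{\eta}{t+1}\Big)u_t+\frac{o(1)}{t+1}.
\]
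For each $\varepsilon>0$ we therefore have $u_{t+1}-\varepsilon\le(1-\frac{\eta}{t+1})(u_t-\varepsilon)$ for all large $t$. The product of these factors tends to $0$, so $\limsup u_t\le\varepsilon$. Thus $V_t\to V^*$.
\end{proof}

\end{document}
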